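# Metarounding with Repairs: Multicast Congestion within $(\log\log n)^{O(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multicast congestion problem we are given an undirected graph with $n$ vertices and unit-capacity edges, together with sets of terminals. Each set must be connected by a tree, and the largest number of trees sharing an edge is to be minimized. The metarounding method of Carr and Vempala achieves congestion $O(OPT+\log n)$. We give a randomized algorithm that runs in expected polynomial time and achieves congestion $O(OPT\cdot(\log\log n)^{12})$, for any number of terminal sets of any sizes. Unless NP has randomized quasi-polynomial algorithms, the exponent cannot be brought below 1. The algorithm starts from the convex combinations produced by metarounding, but may return trees that occur in none of them.

## 1 Introduction

Randomized rounding [20] solves a linear relaxation and then makes independent random choices guided by its solution. Carr and Vempala [8] extended the method to any request for which a heuristic certifies an integrality gap of $r$. Their *metarounding* algorithm turns a fractional solution $x^*$ into a convex combination of integral solutions dominated by $rx^*$.

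When many requests compete for the edges of an $n$-vertex graph, one solution is drawn for each. The *load* of an edge is the number of solutions using it, and the *congestion* is the largest load. Theorem 1 of [8] bounds the congestion by $2er\cdot OPT+6\log n$. For constant $r$, the usual sharpening of the Chernoff bound gives the approximation ratio $O(\log n/\log\log n)$. We reduce this ratio exponentially for the problem that motivated metarounding, multicast congestion in undirected graphs.

### 1.1 Path congestion.

The simplest requests ask for a path between two vertices. In undirected graphs, even this case has no $(\log\log n)^{1-\varepsilon}$-approximation unless NP has randomized quasi-polynomial algorithms [2].

Congestion below the randomized rounding bound has been achieved under various relaxations. Andrews [1] routes a polylogarithmic fraction of the pairs with congestion $(\log\log n)^{O(1)}$, and Chuzhoy [11] does so with constant congestion. Chalermsook, Chuzhoy, Ene and Li [9] obtain constant congestion when all demands are scaled down by a polylogarithmic factor and rounded down. If the fractional solution uses only short paths, the local lemma gives low congestion [16].

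### 1.2 Multicast congestion.

A multicast request is a set $S_i$ of terminals in an undirected graph $G=(V,E)$. It is served by a tree containing $S_i$. The standard relaxation is

$$
\begin{array}{rll}
\min & z\\
& x^i(\delta(U))\ge 1 & \text{for all } i \text{ and all } U\subset V \text{ separating } S_i,\\
& \sum_i x^i_e\le z & \text{for all } e\in E,\\
& x\ge 0,
\end{array}\tag{1}
$$

where $\delta(U)$ is the set of edges leaving $U$. We call its optimum the *fractional congestion*.

Vempala and Vöcking [22] gave an $O(\log n)$-approximation. Metarounding applies with $r=2$ and gives $O(OPT+\log n)$, and faster algorithms for the problem are studied in [5]. We know of no published ratio below $O(\log n/\log\log n)$. Compared with path routing there is an extra difficulty: the pairs of terminals to be joined are not given, and must be chosen along with the paths.

### 1.3 Generalized congestion.

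The theorem of [8] covers arbitrary requests, and in that generality its ratio is optimal. Requests for directed paths have $r=1$ and are hard to approximate within $\Omega(\log n/\log\log n)$, under the same assumption on NP [12]. An improvement must therefore use the structure of the requests. We use the fact that part of an undirected tree can be replaced by any other connection between the same vertices. Our results are the following.

**Theorem 1** *There is a randomized algorithm that, given a multicast congestion instance in an undirected $n$-vertex graph with unit edge capacities, runs in expected polynomial time and finds a solution of congestion $O(OPT\cdot(\log\log n)^{12})$.*

**Theorem 2** *Let $G$ be an undirected $n$-vertex graph and let $C\ge1$. Suppose that for each $i$ we are given an explicit convex combination of trees containing $S_i$, and that on every edge the total weight of the trees, over all $i$, is at most $C$. Then in expected polynomial time we can find one tree containing $S_i$ for each $i$, with congestion $O(C(\log\log n)^{12})$.*

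Theorem 1 improves the bound of [8] when $OPT=o(\log n/(\log\log n)^{12})$. Together with [2], it shows that the best ratio for multicast congestion is $(\log\log n)^{\Theta(1)}$, under the stated assumption on NP.

The algorithm cuts the graph into smaller and smaller pieces. Each cut requires some new connections, which are made inside the piece being cut. An edge may lie in a long chain of nested pieces, so these loads could accumulate. To prevent this, we periodically reroute all earlier traffic in a piece along a few single-commodity flows, and then cut every edge that is still heavily loaded. Terminal sets are handled by keeping, in each piece, one representative of each well-connected group of terminals.

Several ingredients come from earlier work. Contracting well-linked clusters to reduce the number of edges, and reducing to a highly connected graph of expanders, follow Andrews [1], Chuzhoy [11] and Chalermsook et al. [9]. Splitting such a graph into random samples is due to Rao and Zhou [21]. Routing in an expander by random walks and the local lemma follows [7, 16]. Our groups of terminals are the strong components of Benczúr and Karger [6].

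## 2 The main tool: removable edge sets

We assume that $G$ is connected and $n$ is large. Until Section 4, $C$ is an integer with $1\le C\le\log n$. Logarithms are to base 2. Put

$$\kappa=\log\log n,\qquad K=\lceil\log^{200}n\rceil .$$

A quantity is *small* if it is at most $K^{O(1)}$, so that its logarithm is $O(\kappa)$. Auxiliary graphs may have parallel edges. All graphs and lists of requests have size $n^{O(1)}$. All constructions take expected polynomial time, and a randomized procedure is repeated until its output meets the stated bounds.

For a subgraph $X$, we write $\delta_X(U)$ for the edges of $X$ leaving $U$, and $\partial X$ for the edges of $G$ leaving $X$. An *instance* in $X$ is a list of multicast requests in $X$. Terminals are counted once per request, and requests with a single terminal are discarded.

We use three basic operations.

*Metarounding* [8]. From a solution of (1) one obtains, for each $i$, a convex combination of trees containing $S_i$ that is dominated by $2x^i$. Independent sampling then gives congestion $O(z+\log|E|)$.

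*Threading.* Given some vertices of a tree, list them in order of first visit by a walk around the tree. The tree paths between cyclically consecutive vertices use each edge at most twice. When the vertices are the terminals of a request, we call these paths *strands*. They form a Hamilton cycle on the terminals.

*Moving.* Suppose that we move terminals along paths of total congestion $\Gamma$. Adding these paths to the vectors $x^i$ shows that the fractional congestion grows by at most $\Gamma$. Adding them to a solution of the new instance solves the old one.

**Definition 1** *Let $X$ be a connected graph, and let $Z$ be the set of edges between the parts of a partition of its vertices. An instance in $X$ is* tied to $Z$ *if its fractional congestion is at most $16C$ and its terminals can be given paths of congestion at most $16C$, each starting at its terminal and ending with an edge of $Z$. The set $Z$ is* removable at cost $\beta$ *if we can solve every such instance with load at most $\beta(e)$ on each edge $e$ of $X$.*

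We construct three kinds of removable sets.

### 2.1 Small sets

We need two known facts. The flow–cut theorem [4, 17] says that if the demand across every cut is at most $\Gamma$ times its size, then $k$ pairs can be routed fractionally with congestion $O(\Gamma\log k)$.

In the cut-matching game [15] on $2p$ elements, a randomized player proposes bisections, and an opponent answers each with a perfect matching across it. Whatever the answers, after $O(\log^2p)$ rounds the union of the matchings has edge expansion at least $1/2$ with high probability.

The next lemma is a standard well-linked decomposition, with an additional property (c).

**Lemma 1** *Let $k$ points be placed at vertices of a graph, where $k$ is small, and let $L\ge1$ be an integer. We can partition the vertices into parts, with at most $k/(2L)$ edges between parts, so that the following holds. Place $L$ new points at each end of each of these edges. Then every part has at most $k$ points and contains $O(\kappa^2)$ systems of paths such that:*

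*(a) Each system has at most $k$ paths and congestion $O(L\kappa)$.*

*(b) Any pairs of points of the part, with each point in at most $\Lambda$ pairs, can be joined by concatenating paths of the systems, each used $O(\Lambda\kappa)$ times.*

*(c) If $L\ge C$, each system has an integer function $\tau$ on the vertices of the part that is nondecreasing along its paths. An edge of the part whose ends have different values of $\tau$ lies on at least $C$ paths of the system. Every other edge lies on at most $C$.*

**Proof.** Let $\psi=\lceil8\log(2k)\rceil$. In a part with $p$ points, play the game on two copies of each point. Answer a bisection by an integral flow from one half to the other, with edge capacities $2L\psi$. The paths of the flow form one system.

If there is no such flow, we get a cut of the part whose size is $d/L$, with $d<s/\psi$. Here $s$ is the number of points on the side with fewer points. Split the part along this cut and start again on both sides. They have $s+d\le2p/3$ and $p-s+d\le p$ points. So the sum of $p\log p$ over all parts drops by at least

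$$s\log(3/2)-2d\log k\ge s/4 .$$

Hence the values $d$ add up to at most $4k\log k/\psi\le k/2$.

When the game ends, the flow–cut theorem lets every element spread one unit uniformly over all elements, through the matchings, with congestion $O(\kappa)$. We check this by linear programming and replay the game if it fails. Routing each pair through the uniform distribution and applying randomized rounding gives (b).

For (c), choose each flow $f$ to minimize $\sum_e\max(|f_e|-C,0)$, and let $\tau$ be optimal integer node potentials. By complementary slackness:

- flow never goes from a larger value of $\tau$ to a smaller one;
- an edge whose ends have different values carries at least $C$ units;
- an edge carrying more than $C$ units has ends with different values.

Any cycle in a decomposition of $f$ has constant $\tau$ and can be discarded. □

A part obtained with $L=1$ is called a *router*. Pairs of its points, with each point in at most $\Lambda$ pairs, can be joined inside it with congestion $O(\Lambda\kappa^4)$.

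**Lemma 2** *An instance with fractional congestion $O(C)$ and a small total number of terminals can be solved with congestion $O(C\kappa^5)$. In particular, every small $Z$ is removable at cost $O(C\kappa^5)$.*

**Proof.** Apply Lemma 1 with $L=1$ and the terminals as points, and contract the routers. The resulting graph is small, so metarounding solves the instance there with congestion $O(C+\kappa)$.

In each router, every request joins in a chain its terminals and the ends of the edges it uses. Each point lies in $O(C+\kappa)$ pairs, which gives the bound. An instance tied to $Z$ has at most $16C|Z|$ terminals. □

### 2.2 Sets along monotone paths

Let $\tau$ be an integer function on the vertices of $X$. Its level sets are called *levels*. A *family of lanes* is a family of paths in $X$ along which $\tau$ is nondecreasing, such that every edge between different levels lies on at least $C$ of them. If there are at most $N$ lanes, then at most $N/C$ edges cross the *gap* between two consecutive levels.

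**Lemma 3** *Let $X$ be connected and have a family of at most $N$ lanes, where $N\ge1$ is small. Let $\nu(e)$ be the number of lanes through $e$. We can find a set $Z$, removable at cost $O(C+\nu(e))$, such that every component $Y$ of $X-Z$ has $|\delta_X(Y)|\le6N$.*

*In each such $Y$ we can also find a small set $Z_Y$ such that every component $Y'$ of $Y-Z_Y$ has $|\delta_Y(Y')|\le2N$. Moreover, $Y'$ either lies in one level or meets at most $2N/3$ lanes, each in a single subpath.*

**Proof.** *Windows.* Scan the levels in increasing order and group them into windows. A window closes as soon as the subgraph it induces has a component meeting more than $2N/3$ lanes. Call one such component the *giant* of the window. It has a vertex in the last level of the window, which we call its *center*. The final window may remain unclosed, and then has no giant. Any two giants share more than $N/3$ lanes.

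*The set $Z$.* Put one mark on each center, and let $g(U)$ count the marks in $U$. Start with $R=X$, and let $R_t$ be the vertices of $R$ in levels at most $t$. For increasing $t$, repeat the following while $g(R_t)>2N$:

- choose $S\subseteq R_t$ minimizing $2|\delta_R(S)|-g(S)$, by a minimum cut computation;
- for each edge of $\delta_R(S)$, put a mark on its end outside $S$;
- delete $S$ from $R$.

Since $|\delta_R(R_t)|\le N$, the minimum is negative. So $|\delta_R(S)|<g(S)/2$, and $g(R_t)$ decreases. Advancing to the next level brings in at most $N+1$ marks, so $g(S)\le3N+1$ always.

Let $Z$ be the edges between the parts formed by the sets $S$ and the final $R$. For each part, the number of its centers plus the number of edges leaving it is at most $\frac32(3N+1)\le6N$.

*Moving to the centers.* Write $e(\cdot,\cdot)$ for the number of edges between two sets. The minimality of $S$ gives

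$$e(U,R\setminus S)\le e(U,S\setminus U)+g(U)/2\qquad\text{for all }U\subseteq S .$$

So each edge of $\delta_R(S)$ can send one unit through $S$ to the marks in $S$, with congestion 1 and at most $1/2$ arriving at each mark. A mark created by an edge passes what it receives to that edge, which forwards it into an earlier set.

Start one unit at every edge of $Z$. By induction from the last set to the first, each edge of $Z$ forwards at most two units. Thus all units reach centers with congestion at most 2, and each center receives at most one. By integrality of flows, the terminals of an instance tied to $Z$ can be moved to centers with congestion $O(C)$, with at most $16C$ at each center.

*Joining the centers.* For each request, pair its consecutive centers in order of level. The pairs crossing a gap belong to different requests, and the gap separates each of these requests. There are therefore $O(C)\cdot N/C=O(N)$ such pairs.

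The *span* of a pair is the interval of windows from its first center to its second. A pair whose span contains a window crosses the gap just before or just after the center of that window. So each window lies in $O(N)$ spans.

Process the pairs in order of their first window. Give each pair a lane common to its two giants, choosing one least used by earlier pairs whose spans contain that first window. There are more than $N/3$ choices, so this lane has $O(1)$ such pairs. Consequently every lane serves $O(1)$ pairs in each window.

Route each pair through its first giant, along its lane, and through its second giant. The giants are disjoint and each serves $O(C)$ pairs. The load of $e$ is $O(C+\nu(e))$, as required.

*The sets $Z_Y$.* Call a level *exposed* if it contains a vertex of $Y$ incident with $\delta_X(Y)$. Call a window *special* if it contains an exposed level, has its center in $Y$, or is unclosed. The giant of any other window is disjoint from $Y$.

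Select the gaps on both sides of each exposed level. For each special window, also select the gap before it and the gaps on both sides of its last level. These $O(N)$ gaps divide the levels into slabs. Let $Z_Y$ consist of the $O(N^2)$ edges of $Y$ between different slabs. Then $|\delta_Y(Y')|\le2N$.

Suppose that the slab of $Y'$ has more than one level. It contains no exposed level, so the subpath of any lane in this slab lies inside $Y$ or is disjoint from $Y$. Hence a lane meets $Y'$ in at most one subpath. There are two cases.

- The slab lies in a special window and omits its last level. Then $Y'$ meets at most $2N/3$ lanes, by the rule for closing windows.
- The slab is a union of non-special windows. A lane meeting one of their giants cannot meet $Y'$, so $Y'$ meets fewer than $N/3$ lanes. □

### 2.3 Routing through hubs

Let $J$ be a connected graph with at least two vertices. Degrees are taken in $J$, and $\mathrm{vol}(Q)$ is the sum of the degrees in $Q$. The *walk on $Q$* stays put with probability $1/2$. Otherwise it picks a random incident edge of $J$, and follows it if the edge stays in $Q$. Let $P$ be its transition matrix.

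Put $T=\lceil\log^4n\rceil$, and let $\ell=O(\kappa)$ be an even integer that is a sufficiently large multiple of $\log K$.

**Definition 2** *A set $Q$ is a* hub *if, for all $u,v\in Q$,*

$$P^\ell(u,v)\le\frac{\deg v}{K}\qquad\text{and}\qquad P^T(u,v)\ge\frac{\deg v}{2\,\mathrm{vol}(Q)} .\tag{2}$$

Every hub has volume at least $K$. A single vertex of degree at least $K$ is a hub.

**Lemma 4** *Suppose that $J$ has disjoint hubs, any two of which are joined by at least $K/3$ edge-disjoint paths. Suppose that every vertex $v$ outside the hubs has degree less than $K$, and that these vertices can simultaneously send $\deg v$ paths each to the hubs with congestion at most 100. Then every instance in $J$ of fractional congestion $O(C)$ can be solved with congestion $O(C\kappa^2)$.*

The proof uses four results.

- *Hierarchical decomposition* [13, 19]. For a graph of size $n^{O(1)}$ one can find a laminar family $\mathcal L$ of vertex sets, of depth $O(\log n)$, with this property. Demands that cross each $Y\in\mathcal L$ at most $|\delta(Y)|$ times can be routed fractionally with congestion $O(\log^3n)$.
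- *Cut sampling* [14]. If $\rho$ times the minimum cut is a large enough multiple of $\log n$, then sampling edges independently with probability $\rho$ keeps at least a $\rho/2$ fraction of every cut, with high probability.
- *Routing with constant congestion* [11, Theorem 1 and the remark after it]. If $k$ pairs have fractional congestion at most 1, one can route $\Omega(k/(\log^{23.5}k\,\log\log k))$ of them with congestion 14.
- *Swap rounding* [10, Theorem 1.1]. Given a point $y$ in the spanning tree polytope, one can sample a spanning tree that contains any given edge set $W$ with probability at most $\prod_{e\in W}y_e$.

**Proof.** *Step 1: removing the vertices outside the hubs.* Index the given paths from $v$ by the edges $e$ at $v$, and stop each at its first hub vertex $h(v,e)$. For a hub vertex $v$, put $h(v,e)=v$.

Define a graph $J^*$ on the hub vertices. Each edge $e=uv$ of $J$ gives an edge between $h(u,e)$ and $h(v,e)$. For each $v$ outside the hubs, add a bounded-degree expander on the $\deg v$ ends $h(v,e)$. Discard loops.

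The edges of $J^*$ correspond to walks in $J$ of total congestion $O(1)$. The degree of $v$ in $J^*$ is $O(\deg v)$, and the edges of $J$ inside the hubs are retained. Conversely, a fractional routing in $J$ between hub vertices transfers to $J^*$ at the loss of a factor $O(\kappa)$, by the flow–cut theorem in the added expanders.

A vertex $v$ is a terminal of $O(C)\deg v$ requests, so we can move all terminals to hub vertices with congestion $O(C)$. Transferring the weighted strands of a fractional solution gives an instance in $J^*$ of fractional congestion at most some $\Gamma=\Theta(C\kappa)$. It suffices to solve this instance.

Let $H$ be $J^*$ with each hub contracted. Its minimum cut is $\Omega(K/\kappa)\ge\sqrt K$. Take a hierarchical decomposition $\mathcal L$ of $H$, and regard its members as unions of hubs.

*Step 2: thin sets.* A *row* is either the set of edges of $J^*$ with an end in a hub $Q$, or a set $\delta(Y)$ with $Y\in\mathcal L$. We call $Q$ or $Y$ the *base* of the row. Each edge lies in $O(\log n)$ rows.

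Consider two kinds of weight functions on the edges:

$$w_e=\frac1{|\delta(Y)|}\quad\text{for } e\in\delta(Y),\qquad\qquad w_e=\sum_{u\in e\cap Q}\frac{P^\ell(u,v)}{\deg v}.$$

There is one of the first kind for each $Y\in\mathcal L$, and one of the second for each hub $Q$ and each $v\in Q$. Each is supported on one row and has entries at most $2/\sqrt K$. Each has total weight $O(1)$; for the second kind this holds because the degrees are stationary for $P$. An edge set is *$\eta$-thin* if every one of these functions gives it weight at most $\eta$.

Let $B$ be a random edge set. Suppose that each row can be split into $\Delta$ classes so that any $j$ edges of one class all lie in $B$ with probability at most $p^j$. Then with high probability

$$B\text{ is }O\big(p+\Delta\log n/\sqrt K\big)\text{-thin}.\tag{3}$$

Indeed, for a class $R$ and $\lambda=\sqrt K/2$,

$$\mathbf E\,e^{\lambda w(B\cap R)}\le\prod_{e\in R}\big(1+p(e^{\lambda w_e}-1)\big)\le e^{2p\lambda w(R)} .$$

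Markov's inequality and a sum over the classes give (3).

We use the parameters

$$D=\lceil\log n\rceil,\quad \Lambda=\log^3n,\quad \rho=\log^{-30}n,\quad \varepsilon=\log^{-38}n,\quad q=\log^{-39}n .$$

*Step 3: shortening the strands.* For each request, draw $D$ trees by metarounding. Thread each tree and omit one of its strands. The request now has $D$ spanning trees on its terminals, whose edges are strands. With high probability, every edge of $J^*$ lies on $O(\Gamma D)\le\Lambda$ strands.

Process the rows one at a time. Mark each edge of the current row independently with probability $q$, using fresh marks for each row. For each strand, take its first and last surviving edges that are marked in this row, if there are any. Choose an end of each in the base of the row. Replace the portion of the strand between these two vertices by a formal edge, called a *jump*. Earlier jumps in that portion disappear.

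With high probability, every strand is left with $O(\log n/q)$ edges in each row. By (3) with $\Delta=1$, the set $A$ of all marked edges is $O(\varepsilon)$-thin.

Suppose that a jump crosses $Y'\in\mathcal L$. It was made for a row $\delta(Y)$, and both its ends are in $Y$, so $Y'\subset Y$ by laminarity. The marked edge at its end in $Y'$ leaves $Y$, and so belongs to $\delta(Y')$. An edge of a strand touches at most four jumps of that strand. Hence at most $4\Lambda|A\cap\delta(Y')|$ jumps cross $Y'$.

*Step 4: sampling.* For each request independently, apply swap rounding to the average of its $D$ spanning trees. Any $j$ given strands are all chosen with probability at most $D^{-j}$.

Call an edge *bad* if at least $t$ chosen strands survive on it, and *good* otherwise. Choose $t=O(\Gamma)$ large enough that $\binom{O(\Gamma D)}{t}D^{-t}\le\varepsilon$. If no strand survives on two of $j$ given edges, these edges are all bad with probability at most $\varepsilon^j$.

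Each edge shares a surviving strand with $O(\Lambda\log n/q)=O(\log^{43}n)$ edges of any row. Greedy coloring and (3) now show that the set $B$ of bad edges is $O(\varepsilon)$-thin.

Every request keeps the good edges of its chosen strands. Consider a component of the graph formed by its bad edges and jumps. Call a vertex of the component *key* if it is a terminal of the request or an end of one of its good edges. Thread the key vertices along a spanning tree of the component, and call the consecutive pairs *repair pairs*. Joining all repair pairs, by any paths, completes the solution.

Let $d(v)$ count the ends of repair pairs at $v$, and write $\deg_W v$ for the number of edges of $W$ at $v$. Then

$$d(v)=O(t)\deg v,\qquad d(v)\le2\Lambda\deg_{A\cup B}v .\tag{4}$$

The first bound holds because a good edge serves fewer than $t$ requests, and $v$ is a terminal of $O(\Gamma)\deg v$ requests. For the second, a request with a repair pair at $v$ has a strand through an edge of $A\cup B$ at $v$.

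Threading uses each bad edge or jump at most twice per request. So $O(\Lambda\varepsilon)|\delta(Y)|$ repair pairs cross each $Y\in\mathcal L$.

*Step 5: repairs between hubs.* By the choice of $\mathcal L$, the repair demand across any cut of $H$ is $O(\log^{-32}n)$ times its size. Form $\lceil\log^{26}n\rceil$ disjoint samples of the edges of $H$, placing each edge independently in any given sample with probability $\rho$. Their union $W$ is $O(1/T)$-thin by (3).

By cut sampling and the flow–cut theorem, the repair pairs have fractional congestion at most 1 in each sample. Use the samples in turn. In each one, route at least a $\log^{-24}n$ fraction of the remaining pairs that have ends in different hubs, with congestion 14. This routes all such pairs in $H$, and every edge has load at most 14.

What remains is a set of pairs, each inside one hub. Let $d'(v)$ count their ends at $v$, so that $d'(v)\le d(v)+14\deg_Wv$. By (4) and the thinness of $A$, $B$ and $W$,

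$$d'(v)=O(t)\deg v,\qquad (d'P^\ell)(v)=O(1/T)\deg v .\tag{5}$$

Both bounds persist under further steps of the walk, since the degrees are stationary.

*Step 6: repairs inside hubs.* For each pair, pick a vertex of its hub with probability proportional to degree. From both ends of the pair, take a walk of $T$ steps conditioned to end there. By (2), the law of each walk is at most twice the law of an unconditioned walk.

Apply the first bound of (5) to the first $\ell$ steps and the second bound to the rest. The expected load of every edge is at most some $\mu=\Theta(\ell t)=\Theta(C\kappa^2)$.

Draw $D$ candidate routes of this kind for each pair. With high probability, each edge lies on $O(\mu D)$ candidates. Now let each pair choose one candidate uniformly. For a large constant $c$, an edge receives load above $c\mu$ with probability at most $2^{-c\mu}$. This event shares a random choice with only $O(\mu D^2T)=\log^{O(1)}n$ other such events. Since $\mu\ge\kappa$, the constructive local lemma [18] avoids all of them.

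The total congestion is $O(t+\mu)=O(C\kappa^2)$. □

### 2.4 Finding hubs

**Lemma 5** *Let $X$ be a connected induced subgraph of $G$ with at least two vertices. We can find a nonempty set $Z$, removable at cost $O(C\kappa^6)$, such that every component $Y$ of $X-Z$ is a single vertex or satisfies $|\partial Y|\le|\partial X|/2+4K$.*

**Proof.** Give each vertex of $X$ a weight equal to its number of edges in $\partial X$. If $\partial X$ is empty, use unit weights.

We maintain a partition of $X$ into clusters, initially single vertices. Let $J$ be obtained by contracting them. Every cluster with more than one vertex has at most half the total weight and has degree at most $4K$ in $J$. It is also a router, with a point at each end of an edge of $J$ in it.

Call $U\subseteq V(J)$ *reducible* if $|\delta_J(U)|\le4K$ and $U$ spans more than $|\delta_J(U)|$ edges of $J$. Suppose that we find a reducible set with at most half the weight. Uncontract it and apply Lemma 1 with $L=1$, taking the inner ends of $\delta_J(U)$ as points. The resulting routers are valid clusters, and $J$ has fewer edges than before. We then restart the search described below. There are only polynomially many restarts.

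*Splitting a set that is not a hub.* If $Q$ is not a hub, we can find one of the following:

(i) a nonempty $U\subseteq Q$ with $\mathrm{vol}(U)\le4K$ and $e(U,Q\setminus U)\le\mathrm{vol}(U)/100$, which we call a *scrap*;

(ii) a partition of $Q$ into two sides, crossed by $O(\log^{-3/2}n)$ times the smaller volume.

If the second condition of (2) fails, the spectral gap of $P$ is $O(\log n/T)$, and Cheeger's inequality gives (ii).

If the first condition fails, we argue as in [3]. Let $g_j(v)=P^j(u,v)/\deg v$, and weight all norms by degree. By reversibility and Cauchy–Schwarz, some starting vertex $u$ has $\|g_{\ell/2}\|_2^2>1/K$. Since $\|g_0\|_2^2\le1$, some $g=g_j$ with $j<\ell/2$ satisfies $\|g\|_2^2>1/K$ and

$$\langle g,(I-P)g\rangle\le\|g\|_2^2-\|Pg\|_2^2\le\frac{2\ln K}{\ell}\|g\|_2^2 .$$

The first inequality holds because the walk is lazy. As $\|g\|_1=1$, the function $\max(g-\frac1{4K},0)$ has support of volume at most $4K$ and squared norm at least $\|g\|_2^2/2$. Its Dirichlet form is no larger than that of $g$. Cheeger's sweep therefore finds a set $U$ in its support with $e(U,Q\setminus U)=O(\sqrt{\log K/\ell})\,\mathrm{vol}(U)$. By the choice of $\ell$, this is a scrap.

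*The search.* Begin by making each vertex of degree at least $K$ a hub. Test by a maximum flow computation whether the other vertices have the paths required in Lemma 4. If they do not, we get a set $S$ outside the hubs with $|\delta_J(S)|<\mathrm{vol}(S)/100$.

Split $S$ repeatedly by (i) and (ii), setting scraps aside, until only hubs and scraps remain. Splits of type (i) cut at most $\mathrm{vol}(S)/100$ edges in total. So do splits of type (ii), because a vertex is on the smaller side $O(\log n)$ times. If a hub appears, add it to our collection and repeat the flow test.

If no hub appears, the boundaries of the scraps have total size at most $\mathrm{vol}(S)/20$. Then some scrap $U$ has $|\delta_J(U)|\le\mathrm{vol}(U)/20$ and is reducible. If it has at most half the weight, we restart. Otherwise we stop, and let $Z$ be the at most $4K$ edges of $J$ with an end in $U$. This set is removable by Lemma 2. Each component of $X-Z$ lies in a cluster of $U$ or in the complement of $U$, so it satisfies the required bound.

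Once the flow test succeeds, look for a cut of $J$ with fewer than $K/3$ edges that separates two hubs. If there is one, both sides have volume at least $K$ and are reducible. We restart using the lighter side.

If there is none, Lemma 4 applies, and we let $Z$ consist of all edges of $J$. The bound on $|\partial Y|$ follows from the conditions on clusters. Given an instance tied to $Z$, move its terminals to ends of edges of $Z$, with at most $16C$ at each end. Solve the contracted instance by Lemma 4, and complete the solution inside the routers as in Lemma 2. The congestion is $O(C\kappa^2\cdot\kappa^4)$. □

## 3 The algorithm

We now take the convex combinations of Theorem 2. Thread every tree, and give its strands the weight of the tree. For request $i$, the strands form a weighted multigraph on $S_i$ in which every cut has weight at least 2. The total weight of all strands through any edge of $G$ is at most $2C$.

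The algorithm maintains a partition of $G$ into connected induced subgraphs, called *pieces*, and an edge set $F_i$ for each request. The load of an edge is the number of sets $F_i$ containing it.

### 3.1 Representatives

Fix a piece $X$ and a request $i$. Keep only the terminals in $X$ and the strands lying entirely in $X$. A *class* is a maximal set of these terminals that induces a $\frac12$-edge-connected weighted graph, with single terminals allowed. The classes partition $S_i\cap X$, and they are found by repeated minimum cuts.

A union of two or more classes has a cut of weight less than $1/2$, and such a cut splits no class. By induction, the kept strands running between any $p$ classes have total weight at most $(p-1)/2$. When $X$ is divided into smaller pieces, its classes are refined.

Each class has one *representative*. When a piece is divided, we keep the existing representatives and choose new ones for the classes that lack one. The algorithm maintains the invariant

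$$F_i\text{ connects all representatives of request } i,\text{ over all pieces.}\tag{6}$$

Initially the only piece is $G$, each $S_i$ is a single class, and $F_i$ is empty. A request is *enclosed* in $X$ if all of $S_i$ is one class of $X$.

**Lemma 6** *The representatives in a piece $X$, over all requests not enclosed in $X$, can be given paths of congestion at most $8C$ that run inside $X$ and end with an edge of $\partial X$.*

**Proof.** Fix $U\subseteq X$ and a request that is not enclosed. Suppose that $a$ of its classes lie inside $U$ and $b$ are split by $U$. The strands within the split classes contribute weight at least $b/2$ across $\delta_G(U)$.

Each of the $a$ other classes is left by strands of weight at least 2, and a strand is counted at most twice in this way. Those that avoid $\delta_G(U)$ lie in $X$ and run between our $a+b$ classes, so they weigh at most $(a+b)/2$. The remaining ones therefore weigh at least $(a-b)/2$.

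In total, strands of weight at least $\max(a,b)/2\ge(a+b)/4$ use an edge of $\delta_G(U)$. The request has at most $a+b$ representatives in $U$. Summing over the requests, $U$ contains at most $8C|\delta_G(U)|$ of the representatives in question. The lemma follows from the max-flow min-cut theorem. □

**Lemma 7** *Let $X$ be a piece with $\partial X$ small, and let $Z$ be removable in $X$ at cost $\beta$. We can replace $X$ by the components of $X-Z$ and maintain (6). The load of an edge $e$ of $X$ grows by at most $\beta(e)+O(C\kappa^5)$, and no other load changes.*

**Proof.** For each class of $X$, form a new request consisting of the representatives of the new pieces that lie in this class. The old representative is among them, so serving these requests restores (6).

Twice the weighted strands within a class give a fractional solution for its request, inside $X$. Different classes use different strands. The new instance therefore has fractional congestion at most $4C$.

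A request enclosed in a new piece gives only one terminal and is discarded. So Lemma 6, applied to the new pieces, gives every terminal a path ending in $Z$ or in $\partial X$, with total congestion at most $16C$. Call the terminal *inner* or *outer* accordingly.

The instance restricted to inner terminals is tied to $Z$, and we solve it at cost $\beta$. There are at most $8C|\partial X|$ outer terminals. For each request that has some, join them to each other and to one of its inner terminals, if it has any. Lemma 2 does this at cost $O(C\kappa^5)$. □

We call this operation *removing* $Z$.

### 3.2 The phases

Let $L=\Theta(C\kappa^8)$ be an integer with a sufficiently large constant factor. A *phase* starts with a piece $X$ that has at least two vertices, satisfies $|\partial X|\le9K$, and has load at most $L$ on each of its edges. The first phase starts with $G$.

1. For each request not enclosed in $X$, call a vertex of $X$ *essential* if it is a representative or an end of an edge of $F_i\cap\partial X$. In each component of the restriction of $F_i$ to $X$, thread the essential vertices along a spanning tree. This gives paths of congestion at most $2L$. Let $k$ be the number of their ends.

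2. Apply Lemma 1 to $X$, with these ends as points and with parameter $2L$. Break the paths at the edges between parts, and assign the new ends to distinct new points. Reroute the resulting subpaths inside the parts by Lemma 1(b), with $\Lambda=1$. Inside $X$, replace each $F_i$ by its rerouted paths. Then remove the edges between parts.

3. In each part, take the systems of paths one at a time, with their level functions $\tau$. For the current system, do the following in every piece of the part.

   (a) Remove the edges of the piece that cross a gap next to a level containing an end of one of its boundary edges.

   (b) In each resulting piece with more than one level, use the subpaths of the system as lanes. Remove the set $Z$ of Lemma 3, and then the sets $Z_Y$. Repeat (b) until every piece lies in one level.

4. In every resulting piece with at least two vertices, remove the set given by Lemma 5. Repeat this in the new pieces until each is a single vertex or has at most $9K$ boundary edges.

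5. Start a new phase in every piece that is not a single vertex.

If $k=0$, steps 2 and 3 only clear the edges of $X$ from the sets $F_i$. When all pieces are single vertices, the algorithm returns a tree in $F_i$ containing $S_i$, for each $i$.

## 4 The performance guarantee

**Lemma 8** *In a phase, invariant (6) is maintained, and every piece in which a set is removed has a small boundary. Each edge lies in the affected piece for $O(\kappa^3)$ removals in steps 2 and 3, and for $O(\kappa)$ removals in step 4. This assumes that all loads are at most $K$ when the phase starts.*

**Proof.** By Lemma 6 and the assumption on loads, there are at most $(K+8C)|\partial X|$ essential vertices, counted over all requests. So $k=O(K^2)$.

Rerouting preserves the connections among the essential vertices of each request. Any path of $F_i$ between representatives enters and leaves $X$ at essential vertices, so (6) is preserved. An enclosed request has only one representative and needs no edges. Removals preserve (6) by Lemma 7.

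Step 2 removes a small set. Step 3(a) removes a small set too, since at most $k$ edges cross any gap, and it adds at most $2k$ edges to the boundary of each new piece.

After step 3(a), consider a piece with more than one level. Within its slab, no path of the system can enter or leave it. So it meets each path in at most one subpath. By Lemma 1(c), these subpaths form a family of at most $k$ lanes.

Each repetition of step 3(b) preserves this property, reduces the bound on the number of lanes by a factor $2/3$, and adds at most $8k$ boundary edges. A piece with no lanes lies in one level. Thus each system needs $O(\kappa)$ repetitions. There are $O(\kappa^2)$ systems, so all boundaries remain small.

In step 4, each removal at least halves the excess of the boundary size over $8K$. Hence $O(\kappa)$ removals suffice. □

**Lemma 9** *At the end of a phase on $X$, every edge that is still inside a piece has load at most $L$. Every other edge of $X$ has load $O(C\kappa^{12})$.*

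**Proof.** We use induction over the phases. The claimed bounds are less than $K$, so Lemma 8 applies.

Call an edge *light* if it lies inside a part of step 2 and, for every system of that part, its two ends are in the same level. After step 3, all edges that remain inside pieces are light.

A light edge lies on at most $C$ paths of each of the $O(\kappa^2)$ systems, and rerouting uses each path $O(\kappa)$ times. Its load just after rerouting is therefore $O(C\kappa^3)$, *independently of $L$*.

By Lemmas 2, 3 and 7, each removal in steps 2 and 3 adds $O(C\kappa^5)$ to this load. By Lemmas 5 and 7, each removal in step 4 adds $O(C\kappa^6)$. The total is $O(C\kappa^8)$, with a constant that does not depend on the constant in $L$. So it is at most $L$.

Any other edge lies on $O(L\kappa)$ paths of each system, or runs between two parts and has load at most $2L$ after rerouting. In both cases its load after rerouting is $O(L\kappa^4)$. Each of the $O(\kappa^3)$ removals in steps 2 and 3 adds $O(C\kappa^5+L\kappa)$, and the edge is gone before step 4. The total is $O(L\kappa^4)=O(C\kappa^{12})$. □

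**Proof of Theorem 2.** Round $C$ up to an integer. If $C>\log n$, independent sampling gives congestion $O(C)$.

Otherwise there are at most $Cn^2$ requests with two or more terminals, and we run the algorithm of Section 3. By Lemma 9 and step 4, each new phase starts under the required conditions. Every phase divides its piece, so there are fewer than $n$ phases and the expected running time is polynomial.

Once an edge runs between two pieces, its load never changes again. The final congestion is therefore $O(C\kappa^{12})$, by Lemma 9. At the end every terminal is a representative, so (6) says that $F_i$ connects $S_i$. □

**Proof of Theorem 1.** Solve (1), whose optimum is at most $OPT$. Metarounding gives convex combinations of trees with total weight at most $2\cdot OPT$ on every edge. Apply Theorem 2, with $C$ equal to the largest such weight or 1, whichever is greater. □
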